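# The Matrix Sizes for Which the Generalized Coupled Conjugate and Transpose Sylvester Matrix Equations Can Have a Unique Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for gradient-based algorithms for the generalized coupled conjugate and transpose Sylvester matrix equations usually assume that the solution is unique. This paper determines the matrix sizes for which that assumption can hold, when all unknowns have one size and all right-hand sides have one size. We give a closed formula for the least dimension of the solution space of the homogeneous system, which is also its dimension for generic coefficients. The formula allows any numbers of equations and unknowns, and any positive numbers of untransposed and transposed terms. The answer is arithmetic. For example, consider $AXB+C\overline XD+EX^TF+GX^HH=M$ with $X\in\mathbb C^{r\times s}$, $M\in\mathbb C^{m\times n}$, $rs=mn$ and $m<r\le s$. It is uniquely solvable for some coefficients if and only if $r-m$ divides $m$ or $s\le 2\lceil m/(r-m)\rceil^2m$.

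**Keywords:** generalized coupled conjugate and transpose Sylvester matrix equations; unique solution; rectangular coefficients; generic rank; quiver representation

**MSC:** 15A24; 15A03; 16G20

## 1. Introduction

Coupled Sylvester matrix equations arise in control theory and system identification, and they are commonly solved by iteration. The gradient-based algorithm of Ding and Chen [1] has been extended to equations containing the conjugates [2], the transposes [3] and the conjugate transposes [4] of the unknowns. Wu, Huang, Cui and Long [5] proposed the weighted, relaxed gradient-based iterative (WRGI) algorithm for

$$\sum_{j=1}^{l}\left(A_{ij}X_jB_{ij}+C_{ij}\overline{X_j}D_{ij}+E_{ij}X_j^TF_{ij}+G_{ij}X_j^HH_{ij}\right)=M_i,\qquad i=1,\dots,p. \tag{1}$$

Their coefficients are rectangular, and their convergence theorems assume a unique solution. This raises a prior question: *for which matrix sizes can Equation (1) have a unique solution at all?*

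Counting scalar equations and unknowns does not decide this, even for the single equation

$$AXB+C\overline XD+EX^TF+GX^HH=M. \tag{2}$$

If $X$ is $5\times24$ and $M$ is $3\times40$, then Equation (2) is uniquely solvable for almost all coefficients. If $X$ is $5\times27$ and $M$ is $3\times45$, then it is uniquely solvable for none.

For equations with two terms, uniqueness is governed by matrix pencils. De Terán, Iannazzo, Poloni and Robol [6] treated $AXB+CX^\star D=M$, $\star\in\{T,H\}$, with rectangular coefficients. Systems of two-term equations with square coefficients are treated in [7,8].

For more terms, the closest work we know is that of Gesmundo, Lysikov and Steffan [9]. They computed the largest rank of $X\mapsto\sum_gA_gXB_g$ for a wide range of sizes and conjectured its value for the others. Coskun, Huizenga and Kopper [10, Theorem 1.7] proved a related maximal rank theorem for Kronecker modules. In these problems the left and right coefficients form two independent representations of a quiver with two vertices. When transposed terms are added, all coefficients form one representation of a quiver with four vertices, and the operator depends quadratically on it. Schofield's theory [11] gives a recursion for general pairs of representations, but not a closed formula for this operator.

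We study the following extension of Equation (1):

$$\sum_{j=1}^{l}\sum_{g=1}^{\nu+\nu'}P_{ijg}X_j^{\sigma_g}Q_{ijg}=M_i,\qquad X_j\in\mathbb C^{r\times s},\quad M_i\in\mathbb C^{m\times n},\quad i=1,\dots,p. \tag{3}$$

Here $\nu,\nu'\ge1$. The first $\nu$ terms are *direct*: $X^{\sigma_g}$ is $X$ or $\overline X$. The other $\nu'$ terms are *transposed*: $X^{\sigma_g}$ is $X^T$ or $X^H$. All coefficients are free complex matrices. Equation (1) with common sizes is the case $\nu=\nu'=2$. Our contributions are as follows:

- We express the least nullity of Equation (3) as the maximum of six explicit numbers (Theorem 2). To our knowledge, no such formula was known for Equation (1) or (2).
- For Equation (2) with $rs=mn$, we obtain the divisibility criterion stated in the abstract (Corollary 1).
- For Equation (1) with common sizes, we prove that the count of equations and unknowns is correct whenever the aspect ratios of $X_j$ and $M_i$ have product at most $4lp$. This constant is best possible (Corollary 2).

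Section 2 contains definitions and three lemmas. Section 3 proves the formula and its corollaries. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We use the following notation:

- $\alpha=(r,s,m,n)$ is a *size*; zero entries are allowed in auxiliary sizes;
- $(\hat r,\hat s,\hat m,\hat n)=(\sqrt l\,r,\sqrt l\,s,\sqrt p\,m,\sqrt p\,n)$ are the *normalized dimensions*;
- $t=\nu\sqrt{lp}$ and $t'=\nu'\sqrt{lp}$;
- $q(\alpha)=lrs-pmn=\hat r\hat s-\hat m\hat n$;
- quantities belonging to sizes named $\beta$ and $\gamma$ carry the subscripts 1 and 2, respectively;
- $x_+=\max\{x,0\}$.

**Definition 1.** Let $\mathcal L$ be the real-linear operator on the left of Equation (3). Its *nullity* and *conullity* are half the real dimensions of its kernel and cokernel. Their least values over all coefficients are denoted by $\kappa(\alpha)$ and $\kappa^*(\alpha)$.

These values are attained outside a proper real algebraic set of coefficients, and $\kappa-\kappa^*=q$. Some system of size $\alpha$ has a unique solution if and only if $\kappa(\alpha)=0$.

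**Definition 2.** A *representation* of size $\alpha$ is a choice of coefficients, viewed as a collection of maps between the spaces $U_j=\mathbb C^r$, $V_j=\mathbb C^s$, $U_i'=\mathbb C^m$ and $V_i'=\mathbb C^n$. A term $PX_j^\sigma Q$ of equation $i$ gives two maps, with matrices $P$ and $Q^T$. Both are preceded by conjugation if $\sigma$ conjugates.

- For a direct term, they are $U_j\to U_i'$ and $V_j\to V_i'$.
- For a transposed term, they are $V_j\to U_i'$ and $U_j\to V_i'$.

The spaces $U_j,U_i'$ with the maps between them form the *left part*. The spaces $V_j,V_i'$ form the *right part*.

A *subrepresentation* is a family of complex subspaces respected by all maps. We consider only families whose dimensions do not depend on $i$ or $j$. We write $\beta\hookrightarrow\alpha$, or $\alpha\twoheadrightarrow\alpha-\beta$, if every representation of size $\alpha$ has a subrepresentation of size $\beta$. Both relations are transitive. Since Grassmannians are compact, it suffices to check them on a dense set of representations.

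The operator $\mathcal L$ maps $\bigoplus_jU_j\otimes V_j$ to $\bigoplus_iU_i'\otimes V_i'$. It restricts to subrepresentations and descends to quotients. Hence

$$\beta\hookrightarrow\alpha\ \Longrightarrow\ \kappa(\alpha)\ge q(\beta)\ \text{ and }\ \kappa^*(\alpha)\ge-q(\alpha-\beta). \tag{4}$$

Transposing the unknowns exchanges $r\leftrightarrow s$ and $t\leftrightarrow t'$. Transposing the equations exchanges $m\leftrightarrow n$ and $t\leftrightarrow t'$. This gives four *orientations* of the same problem. Doing both is called *mirroring*.

There is also *duality*, which replaces every space by its dual and reverses all maps. It sends $(r,s,m,n)$ to $(m,n,r,s)$, exchanges $l$ and $p$, and exchanges subrepresentations and quotients.

**Definition 3.** Put $z_0=0$, $z_1=1$ and $z_{k+1}=tz_k-z_{k-1}$. If $t<2$, stop when the sequence returns to zero. A *$t$-triple* $(u,z,v)$ is $(z_{k-1},z_k,z_{k+1})$ or its reverse, for some $k\ge1$. Its *gap* is the open interval $(v/z,\,z/u)$, where $z/0=\infty$.

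Since $t^2$ is a positive integer, the only finite sequences are $(0,1,1,0)$, $(0,1,\sqrt2,1,0)$ and $(0,1,\sqrt3,2,\sqrt3,1,0)$. For $t=2$ we have $z_k=k$. In all cases the nonzero terms are at least 1, and

$$u+v=tz,\qquad z^2-uv=1. \tag{5}$$

The ratios $z_{k+1}/z_k$ decrease, and for $t\ge2$ they tend to the larger root of $x^2-tx+1$. Thus the gaps are pairwise disjoint, and the intervals $(v/z,z/u]$ cover $\{\eta\in(0,\infty]:\eta+1/\eta>t\}$.

Define the Euler form

$$\langle\beta,\gamma\rangle=\hat r_1\hat r_2+\hat s_1\hat s_2+\hat m_1\hat m_2+\hat n_1\hat n_2-t(\hat r_1\hat m_2+\hat s_1\hat n_2)-t'(\hat r_1\hat n_2+\hat s_1\hat m_2).$$

The next two lemmas adapt results of Schofield [11] and Kac [12] to maps that may be antilinear. We include the proofs.

**Lemma 1.** *If $\beta\hookrightarrow\beta+\gamma$, $\beta'\hookrightarrow\beta$ and $\gamma\twoheadrightarrow\gamma'$, then $\langle\beta',\gamma'\rangle\ge0$.*

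**Proof.** Let $\mathcal T$ be the space of representations of size $\beta+\gamma$ in which fixed coordinate subspaces of size $\beta$ form a subrepresentation. Let $\mathcal G$ be the group of basis changes. The action map from $\mathcal G\times\mathcal T$ to the space of all representations is onto. By Sard's theorem and equivariance, its derivative is onto at some point $(I,\mathcal A)$.

Let $S$ and $Z$ be the corresponding subrepresentation and quotient of $\mathcal A$. The off-diagonal block of the derivative is

$$(N_x)_x\longmapsto(N_y\phi_S-\phi_ZN_x)_{\phi:x\to y}.$$

Here $x$ runs over the spaces, $\phi$ runs over the maps, and $N_x:S_x\to Z_x$ is linear. This block maps onto the families of maps $S_x\to Z_y$ that are linear or antilinear according to $\phi$.

Restrict to a subrepresentation $S'\subset S$ of size $\beta'$ and project to a quotient $Z'$ of $Z$ of size $\gamma'$. The analogous map for $S',Z'$ is then onto as well. The real dimension of its domain exceeds that of its target by $2\langle\beta',\gamma'\rangle$. □

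**Lemma 2.** *Let $(u,z,v)$ be a $t$-triple. A left or right part of normalized size $(x,y)=a(z,u)+b(v,z)$, with $a,b\ge0$, has a subrepresentation of normalized size $a(z,u)$.*

**Proof.** Consider a left part, and first let $(u,z,v)=(z_{k-1},z_k,z_{k+1})$. We use induction on $k$, allowing $l$ and $p$ to be exchanged. For $k=1$, the maps leaving $U_j$ have a common kernel of normalized dimension at least $x-ty=a$, as required.

For $k\ge2$ we have $ty-x=az_{k-2}+bz_{k-1}\ge0$. Assemble the $p\nu$ maps leaving $U_j$ into one linear map $U_j\to S_j$, where $S_j$ is a direct sum of copies of the $U_i'$ or their conjugate spaces. Generically this map is injective. Call its cokernel $N_j$.

The induced maps $U_i'\to N_j$ form a left part, with $l$ and $p$ exchanged, of normalized size

$$(y,ty-x)=a(z_{k-1},z_{k-2})+b(z_k,z_{k-1}).$$

By induction it has a subrepresentation $(U_{i0}',N_{j0})$ of normalized size $a(z_{k-1},z_{k-2})$. The vectors of $U_j$ whose images all lie in the $U'_{i0}$ form the kernel of a map from the corresponding subspace of $S_j$ to $N_{j0}$. This kernel has normalized dimension at least $a(tz_{k-1}-z_{k-2})=az_k$. Shrinking it to that dimension proves the claim.

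For a reversed triple, the dual part has normalized size $b(z,v)+a(u,z)$. By the case just proved, it has a subrepresentation of normalized size $b(z,v)$. Its annihilator is the required subrepresentation. □

The last lemma follows the tangent space idea behind [11, Section 5]. It concerns any system with terms $PX_j^\sigma Q$ in which each coefficient is a free matrix occurring once. The sizes may vary with $i$ and $j$.

Let $\Omega$ be the set of coefficient tuples for which $\mathcal L$ has the largest rank. For $\mathcal A\in\Omega$ and $X\in\ker\mathcal L$, let $\mathcal C_j$ and $\mathcal R_j$ be the column spaces of $X_j$ and $X_j^T$. Let $\mathcal C_i'$ and $\mathcal R_i'$ be the sums, over the terms of equation $i$, of the column spaces of $PX_j^\sigma$ and $(X_j^\sigma Q)^T$.

**Lemma 3.** *For a dense set of $\mathcal A\in\Omega$, there is $X\in\ker\mathcal L$ for which all these spaces have the largest dimensions possible over all pairs $(\mathcal A,X)$. With these dimensions, the least conullity equals*

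$$\sum_i\operatorname{codim}\mathcal C_i'\,\operatorname{codim}\mathcal R_i'-\sum_j\operatorname{codim}\mathcal C_j\,\operatorname{codim}\mathcal R_j. \tag{6}$$

**Proof.** On $\Omega$, the characteristic polynomial of $\mathcal L^*\mathcal L$ is $x^ef(x)$, with $e$ constant and $f(0)\ne0$. The projector $\Pi=f(\mathcal L^*\mathcal L)/f(0)$ onto $\ker\mathcal L$ is therefore rational in the real and imaginary parts of $\mathcal A$.

Put $X=\Pi Y$ with $Y$ free. The dimensions in question are ranks of matrices depending rationally on the real coordinates of $(\mathcal A,Y)$. They are thus simultaneously largest on a dense open set. Fix a point of that set, and put

$$T=\bigoplus_j\{KX_j+X_jN\},\qquad W=\bigoplus_i\Big\{\sum\big(\dot PX_j^\sigma Q+PX_j^\sigma\dot Q\big)\Big\},$$

where $K,N,\dot P,\dot Q$ are arbitrary and the inner sum runs over the terms of equation $i$. The complex codimensions of $W$ and $T$ are the first and second sums in (6). Clearly $\mathcal L(T)\subset W$.

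The rank of each $X_j$ is locally constant, so every derivative of $X$ lies in $T$. Varying $Y$ gives $\ker\mathcal L\subset T$. Differentiating $\mathcal LX=0$ with respect to $\mathcal A$ gives $W\subset\mathcal L(T)$. Hence $\mathcal L$ induces an injective map between the quotients by $T$ and $W$, and this map has the same cokernel as $\mathcal L$. □

## 3. The Least Nullity of the Equations and the Criteria for a Unique Solution

We first show that the bounds in (4) are attained. The induction in the proof is that of [11, Theorem 5.4], applied to a doubled system.

**Theorem 1.** *There are sizes $\beta,\gamma$ with $\alpha=\beta+\gamma$, $\beta\hookrightarrow\alpha$, $\kappa(\alpha)=q(\beta)$ and $\kappa^*(\alpha)=-q(\gamma)$.*

**Proof.** Apply Lemma 3 to Equation (3). The largest dimensions do not depend on $i$ or $j$, by symmetry, and the spaces form a subrepresentation. Thus

$$\kappa^*(\alpha)=-q(\gamma_0)\quad\text{for some }\alpha\twoheadrightarrow\gamma_0. \tag{7}$$

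Now take two representations, of sizes $\alpha$ and $\alpha'$. Form block diagonal coefficients $P\oplus P'$ and $Q\oplus Q'$, and restrict the resulting operator to block off-diagonal unknowns. A term then has the two blocks $P(X^\sigma)_{12}Q'$ and $P'(X^\sigma)_{21}Q$, so each coefficient occurs once. For this doubled system, nullity minus conullity equals

$$\varphi(\alpha,\alpha')=l(rs'+r's)-p(mn'+m'n).$$

The form $\varphi$ is symmetric and bilinear, and $\varphi(\alpha,\alpha)=2q(\alpha)$. Let $\delta(\alpha,\alpha')$ be the least conullity of the doubled system. Passing to quotients gives

$$\delta(\alpha,\alpha')\ge-\varphi(\gamma,\gamma')\quad\text{whenever }\alpha\twoheadrightarrow\gamma,\ \alpha'\twoheadrightarrow\gamma'. \tag{8}$$

Apply Lemma 3 to the doubled system. The spaces lying in $\mathbb C^r,\mathbb C^s,\mathbb C^m,\mathbb C^n$ form a subrepresentation of the first representation. The other spaces form a subrepresentation of the second. Both are nonzero if the least nullity is positive. By (6), their quotients give equality in (8). So $\delta$ is the maximum of the right side of (8), and if the least nullity is positive, the maximum is attained with $\gamma\ne\alpha$.

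Take $\alpha'=\alpha$, and choose a maximizing pair in which the sum of the entries of $\gamma$ is least. By transitivity, $\delta(\gamma,\alpha)=\delta(\alpha,\alpha)=:\delta$. The doubled system for $(\gamma,\alpha)$ is generically injective, since otherwise $\gamma$ could be made smaller. Hence $\delta=-\varphi(\gamma,\alpha)$.

Put $\beta=\alpha-\gamma$. The least nullity of the doubled system for $(\alpha,\alpha)$ is $\delta+\varphi(\alpha,\alpha)=\varphi(\beta,\alpha)$. Restricting to subrepresentations and passing to quotients give

$$\varphi(\beta,\beta)\le\varphi(\beta,\alpha),\qquad-\varphi(\gamma,\gamma)\le-\varphi(\gamma,\alpha).$$

The first inequality says $\varphi(\beta,\gamma)\ge0$, and the second says $\varphi(\beta,\gamma)\le0$. Therefore $q(\alpha)=q(\beta)+q(\gamma)$ and $\delta=-2q(\gamma)$. Finally, (7), (8) and (4) give

$$\kappa^*(\alpha)=-q(\gamma_0)\le\delta/2=-q(\gamma)\le\kappa^*(\alpha).$$

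Thus $\kappa^*(\alpha)=-q(\gamma)$ and $\kappa(\alpha)=q(\beta)$. □

To make this explicit, we introduce coordinates. Fix a $t$-triple $(u,z,v)$ and put $w=t'z^2$. Write $\alpha=[a,b,c,d]$ if

$$(\hat r,\hat m)=a(z,u)+b(v,z),\qquad(\hat s,\hat n)=c(u,z)+d(z,v).$$

By (5),

$$a=z\hat r-v\hat m,\quad b=z\hat m-u\hat r,\quad c=z\hat n-v\hat s,\quad d=z\hat s-u\hat n,\quad q(\alpha)=ad-bc.$$

Mirroring replaces $[a,b,c,d]$ by $[d,c,b,a]$, and duality replaces it by $[b,a,d,c]$. In both cases the triple is reversed. In the coordinate basis $\epsilon_a,\epsilon_b,\epsilon_c,\epsilon_d$, the Euler form has the following matrix, with rows indexed by its first argument:

$$\begin{pmatrix}1&0&-w&-t'zv\\ t&1&-t'zv&-t'v^2\\ -t'u^2&-t'zu&1&t\\ -t'zu&-w&0&1\end{pmatrix}. \tag{9}$$

**Lemma 4.** *Let $\alpha=[a,b,c,d]$ have nonnegative coordinates.*

*(i) If $d\ge wb$, then $[a,0,c',d-wb]\hookrightarrow\alpha$ for some $0\le c'\le wa$.*

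*(ii) If $b\ge wd$, then $\alpha\twoheadrightarrow[a',b-wd,c,0]$ for some $0\le a'\le wc$.*

**Proof.** Part (ii) follows from (i) by mirroring and duality.

For (i), use Lemma 2 to choose a subrepresentation $(U_{j0},U_{i0}')$ of the left part of normalized size $a(z,u)$. The spaces $U_i'/U_{i0}'$ have normalized dimension $bz$. Requiring the images of a vector of $V_j$ to lie in the $U'_{i0}$ therefore imposes normalized codimension at most $t'bz$. Choose such subspaces of exactly this codimension, and keep all of each $V_i'$. Since $(1,0)=z(z,v)-v(u,z)$, the resulting size is

$$[a,0,c'',d'],\qquad c''=c+t'zvb,\quad d'=d-wb.$$

Its coordinates are nonnegative, so the choice is possible. If $c''\le wa$, we are done.

Otherwise, work inside this subrepresentation. The images of the $U_{j0}$ in $V_i'$ span normalized dimension at most $t'az\le wa<c''\le\hat n$. Enlarge these spans to normalized dimension $t'az$ and factor them out of the right part. Since $(0,1)=z(u,z)-u(z,v)$, the remaining right part has normalized size

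$$(c''-wa)(u,z)+(d'+t'zua)(z,v).$$

By Lemma 2 for the reversed triple, it has a subrepresentation of normalized size $(d'+t'zua)(z,v)$. The preimage has normalized size $wa(u,z)+d'(z,v)$ and contains the images of the $U_{j0}$. Together with the chosen left part, it gives $[a,0,wa,d']\hookrightarrow\alpha$. □

The next two lemmas concern sizes satisfying

$$\beta\hookrightarrow\beta+\gamma,\qquad q(\beta)>0>q(\gamma). \tag{10}$$

This condition is preserved by changes of orientation. It is also preserved by duality, with the roles of $\beta$ and $\gamma$ exchanged.

**Lemma 5.** *Under (10), there is a $t$-triple for which all coordinates of $\beta$ and $\gamma$ are nonnegative.*

**Proof.** Put $\eta=\hat r_1/\hat m_1$, $\eta'=\hat s_1/\hat n_1$, $\zeta=\hat r_2/\hat m_2$ and $\zeta'=\hat s_2/\hat n_2$. By (10), $\eta,\eta'\in(0,\infty]$, $\zeta,\zeta'\in[0,\infty)$ and $\eta\eta'>1>\zeta\zeta'$. After mirroring if necessary, $\eta>\zeta$.

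The relation $\beta\hookrightarrow\beta+\gamma$ also holds for the left parts alone, as one sees by setting the other maps to zero. Lemma 1 for the left parts gives $\zeta+1/\eta\ge t$. Thus $\eta+1/\eta>t$, so $\eta\in(v/z,z/u]$ for some $t$-triple.

By Lemma 2, the left part of $\beta$ has a subrepresentation whose normalized size is a positive multiple of $(z,u)$. Lemma 1 now gives $\zeta\ge t-u/z=v/z$. So $\zeta$ and $\eta$ lie in the closure of one gap. The same argument applies to $\zeta'$ and $\eta'$ whenever $\zeta'<\eta'$.

It follows from $\eta\eta'>1>\zeta\zeta'$ that $\eta'>u/z$ and $\zeta'<z/v$. The numbers $u/z$ and $z/v$ are the endpoints of the gap of the reversed triple, so they lie in no gap. Hence neither lies in the interval $(\zeta',\eta')$. Consequently $\zeta',\eta'\in[u/z,z/v]$. Together with $\zeta,\eta\in[v/z,z/u]$, this is the assertion. □

For such a triple, (10) gives $a_1d_1>b_1c_1\ge0$ and $b_2c_2>a_2d_2\ge0$. Consider the four conditions

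$$\text{(A) }d_1>wb_1,\qquad\text{(B) }d_2\ge wb_2,\qquad\text{(C) }c_2>wa_2,\qquad\text{(D) }c_1\ge wa_1.$$

**Lemma 6.** *Assume (10), and take a triple as in Lemma 5.*

*(i) Condition (B) implies (C), and (D) implies (A).*

*(ii) If $u>0$, then (A) implies (B). If $v>0$, then (C) implies (D).*

*(iii) If $u,v>0$, then (A) or (C) holds, possibly after mirroring.*

**Proof.** Part (i) follows directly from $b_2c_2>a_2d_2$ and $a_1d_1>b_1c_1$.

(ii) The two statements are dual, so we prove the first. Suppose that (A) holds and $d_2<wb_2$. By Lemma 4(i), some $\beta'\hookrightarrow\beta$ is a nonnegative combination of

$$\epsilon_a,\qquad\epsilon_a+w\epsilon_c,\qquad\epsilon_d,$$

in which the coefficient of $\epsilon_d$ is positive.

There is also a quotient $\gamma\twoheadrightarrow\gamma'=[a',b',c',d']$ with nonnegative coordinates, $a'\le wc'$ and $d'<wb'$. Indeed, if $a_2\le wc_2$, take $\gamma'=\gamma$. Otherwise $b_2c_2>a_2d_2$ gives $b_2>wd_2$, and Lemma 4(ii) supplies $\gamma'$.

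Put $h=t'zu\ge1$. From (9) and (5),

$$\begin{aligned}\langle\epsilon_a,\gamma'\rangle&=a'-wc'-t'zvd'\le0,\\ \langle\epsilon_a+w\epsilon_c,\gamma'\rangle&=(1-h^2)a'+h(d'-wb')\le0,\\ \langle\epsilon_d,\gamma'\rangle&=-ha'+d'-wb'<0.\end{aligned}$$

Thus $\langle\beta',\gamma'\rangle<0$, contrary to Lemma 1.

(iii) Suppose not. Then

$$d_1\le wb_1,\qquad a_1\le wc_1,\qquad c_2\le wa_2,\qquad b_2\le wd_2.$$

All eight coordinates are therefore positive. The ratios $x_i=c_i/a_i$ and $y_i=d_i/b_i$ satisfy

$$1/w\le x_1<y_1\le w,\qquad1/w\le y_2<x_2\le w.$$

By (9), $\langle\beta,\gamma\rangle=a_1a_2K_1+b_1b_2K_2+a_1b_2K_3+b_1a_2K_4$. Using $t',u,v,w\ge1$ and $t'z(u+v)=tw$, the four factors satisfy

$$\begin{aligned}K_1&=1-(w-x_1)x_2-t'u^2x_1\le x_1(1/w-t'u^2)\le0,\\ K_2&=1-(w-y_2)y_1-t'v^2y_2\le y_2(1/w-t'v^2)\le0,\\ K_3&=tx_1y_2-t'z(ux_1+vy_2)\le tx_1y_2-tw\min\{x_1,y_2\}\le0,\\ K_4&=t-t'z(uy_1+vx_2)<0.\end{aligned}$$

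This again contradicts Lemma 1. □

We can now state the main result. If $\hat r/\hat m$ lies in the gap of a $t$-triple $(u,z,v)$, define

$$\Delta_{t,t'}(\hat r,\hat s,\hat m,\hat n)=(z\hat r-v\hat m)\left(z\hat s-u\hat n-t'z^2(z\hat m-u\hat r)\right)=a(d-wb).$$

If $\hat r/\hat m$ lies in no gap, define this number to be zero. For $t'=0$ the expression would reduce to $ad$, a product of the kind found in [9].

**Theorem 2.** *For all positive integers $l,p,\nu,\nu',r,s,m,n$, the least nullity of Equation (3) is*

$$\begin{aligned}\kappa=\max\big\{0,\ lrs-pmn,\ &\Delta_{t,t'}(\hat r,\hat s,\hat m,\hat n),\ \Delta_{t,t'}(\hat s,\hat r,\hat n,\hat m),\\ &\Delta_{t',t}(\hat s,\hat r,\hat m,\hat n),\ \Delta_{t',t}(\hat r,\hat s,\hat n,\hat m)\big\}.\end{aligned} \tag{11}$$

*If this number is positive, no system of these sizes has a unique solution. If it is zero, then for almost all coefficients every consistent right-hand side has a unique solution.*

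**Proof.** The four values of $\Delta$ correspond to the four orientations.

*Lower bound.* Clearly $\kappa\ge\max\{0,q(\alpha)\}$. Suppose $\Delta>0$ in some orientation, so that $a,b>0$ and $d>wb$. If $c<0$, then $\Delta<ad-bc=q(\alpha)$. If $c\ge0$, then Lemma 4(i) gives a size $\beta\hookrightarrow\alpha$ with $q(\beta)=\Delta$, and (4) applies.

*Upper bound.* We may assume $\kappa>0$ and $\kappa^*>0$, since otherwise $\kappa$ is $0$ or $q(\alpha)$. The sizes $\beta,\gamma$ of Theorem 1 then satisfy (10). We claim that (A)–(D) all hold for some orientation and some triple as in Lemma 5.

If, in some orientation, such a triple has $u,v>0$, the claim follows from Lemma 6.

Otherwise, every such triple has $uv=0$. After mirroring, we may take the $t$-triple to be $(0,1,t)$. Then $w=t'$, $b_i=\hat m_i$ and $d_i=\hat s_i$. Apply Lemma 5 also after transposing the unknowns. The resulting $t'$-triple is $(0,1,t')$ or $(t',1,0)$. So either $\hat s_i\ge t'\hat m_i$ for $i=1,2$, or $\hat m_i\ge t'\hat s_i$ for $i=1,2$.

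- In the first case (B) holds. Since $v=t>0$, Lemma 6 gives (C), (D) and (A).
- In the second case $b_1\ge wd_1$, which is (D) after mirroring. The mirrored triple has $u=t>0$, so Lemma 6 gives (A), (B) and (C).

This proves the claim. In the orientation obtained, $a\ge a_1>0$ and $b\ge b_2>0$, so $\hat r/\hat m$ lies in the gap. By (D), (A) and (B),

$$\kappa=a_1d_1-b_1c_1\le a_1(d_1-wb_1)\le a(d-wb)=\Delta.$$

This completes the proof. □

**Remark 1.** Inside a gap, $\Delta-q(\alpha)=b(c-wa)$. Hence the operator is neither injective nor surjective for generic coefficients exactly when, for some orientation and triple,

$$a>0,\qquad b>0,\qquad c>wa,\qquad d>wb. \tag{12}$$

**Remark 2.** Every solution of Equation (1) is a fixed point of the WRGI iteration with weights summing to one. When (11) is positive and the system is consistent, no choice of weights or step size can therefore give a limit independent of the starting point.

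For a single equation with as many scalar equations as unknowns, we may assume $m\le r\le s$. This is arranged by transposing and, if necessary, passing to the adjoint operator, which has the same form.

**Corollary 1.** *Consider Equation (2) with $rs=mn$ and $m\le r\le s$. If $r=m$ or $r-m$ divides $m$, then $\kappa=0$. Otherwise, with $k=\lceil m/(r-m)\rceil$,*

$$\kappa=\big(kr-(k+1)m\big)\big(km-(k-1)r\big)\left(\frac sm-2k^2\right)_+,$$

*and the first two factors are positive. In this case a unique solution is possible if and only if $s\le2k^2m$.*

**Proof.** Here $t=t'=2$ and $z_k=k$. The ratio $r/m\ge1$ lies in a gap exactly when $r>m$ and $m/(r-m)$ is not an integer. The triple is then $(k-1,k,k+1)$.

Since $s/m=n/r$, we have $d=(s/m)b$. So $\Delta_{2,2}(r,s,m,n)=ab(s/m-w)$, with $w=2k^2$. The same identity holds in each orientation, with its own triple and coordinates.

The two orientations with third argument $n$ contribute nothing, because $r,s\le n$. Finally, $\Delta_{2,2}(s,r,m,n)$ can be positive only if $r>2m$. In that case it equals $(s-2m)(r-2m)=\Delta_{2,2}(r,s,m,n)$. □

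**Corollary 2.** *Consider Equation (1) with all $X_j\in\mathbb C^{r\times s}$ and all $M_i\in\mathbb C^{m\times n}$.*

*(i) If $r=s$, a unique solution is possible if and only if $lr^2\le pmn$ and $r\le2p\min\{m,n\}$.*

*(ii) If $\max\{r/s,s/r\}\cdot\max\{m/n,n/m\}\le4lp$, then $\kappa=(lrs-pmn)_+$. For every $l$ and $p$, the constant $4lp$ cannot be increased.*

**Proof.** Here $t=t'=2\sqrt{lp}$. Condition (12) implies $\hat s>w\hat m$ and $\hat n>w\hat r$. Hence $sn/(rm)>w^2\ge4lp$, which proves the first statement in (ii).

If $r=s$, then (12) gives $\hat r/\hat m>w\ge t$. The triple is therefore $(0,1,t)$, and $\Delta=l(r-2pm)^2$. Taking all orientations into account,

$$\kappa=\max\left\{0,\ lr^2-pmn,\ l\big(r-2p\min\{m,n\}\big)_+^2\right\}.$$

This proves (i).

For sharpness, take $r=s=2pm+1$ and $n=4lpm+4l+1$. Then $\kappa=l$, while $lrs-pmn=l-pm<l$. Also $n/m\to4lp$ as $m\to\infty$. □

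## 4. Examples

All values in this section are exact.

**Example 1.** In Equation (2), let $X$ be $5\times27$ and $M$ be $3\times45$. Both have 135 entries, and Corollary 1 gives $\kappa=1$. The singularity can be checked directly.

For generic $A,C\in\mathbb C^{3\times5}$, the planes $C(\overline{\ker A})$ and $A(\overline{\ker C})$ in $\mathbb C^3$ meet in a line $\ell$. So there are independent vectors $x,y\in\mathbb C^5$ with

$$Ax=0,\qquad C\overline y=0,\qquad C\overline x=Ay\in\ell.$$

The vectors $\xi\in\mathbb C^{27}$ with $E\xi\in\ell$ and $G\overline\xi\in\ell$ form a space $V_0$ of dimension at least 23. The operator maps $\operatorname{span}\{x,y\}\otimes V_0$, of dimension at least 46, into $\ell\otimes\mathbb C^{45}$, of dimension 45. It is therefore singular. By continuity it is singular for all coefficients.

In contrast, Corollary 1 shows that the equation is generically uniquely solvable when $(r,s,m,n)$ is $(4,27,3,36)$, $(6,27,3,54)$ or $(5,24,3,40)$.

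**Example 2.** In Equation (2), let $X$ be $r\times12\lambda$ and $M$ be $12\times r\lambda$, where $\lambda\ge3$ is an integer. Table 1 shows that unique solvability is not monotone in $r$.

**Table 1.** Least nullity for Example 2.

| $r$ | $\kappa$ | Unique solution possible |
|---|---|---|
| 12–16, 18, 24 | $0$ | for all $\lambda$ |
| 17 | $6(\lambda-18)_+$ | for $\lambda\le18$ |
| 19–23 | $(2r-36)(24-r)(\lambda-8)_+$ | for $\lambda\le8$ |
| 25–36 | $12(r-24)(\lambda-2)$ | never |

**Example 3.** Take Equation (1) with $l=p=2$, unknowns of size $19\times5\lambda$ and right-hand sides of size $5\times19\lambda$, where $\lambda$ is a positive integer. Then $t=t'=4$, and $19/5$ lies in the gap of $(1,4,15)$. We get $a=b=\sqrt2$, $d=\lambda b$ and $w=64$.

The other orientations contribute nothing, since the ratios $r/m$, $r/n$ and $s/n$ are all less than 4. Thus $\kappa=2(\lambda-64)_+$. A unique solution is possible for unknowns of size $19\times320$, and impossible for unknowns of size $19\times325$.

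## 5. Concluding Remarks

We have found the least nullity of the generalized coupled conjugate and transpose Sylvester matrix equations when the unknowns share one size and the right-hand sides share one size. This identifies exactly the sizes of that kind for which the uniqueness hypothesis of the WRGI convergence theory can be satisfied. The exceptional sizes lie in a sequence of gaps, and within each gap they are described by the linear inequalities (12).

If some coefficients are prescribed or constrained, Formula (11) remains a lower bound but need not be attained. We have not obtained a closed formula when the sizes vary with $i$ and $j$. It would also be useful to know how the condition number, and hence the WRGI convergence factor, behaves near the thresholds found here.
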